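# Minimax tests for the number of groups in a rank correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block structure is a common way to make a large matrix of Kendall's taus parsimonious, but tests of this structure usually take the groups of variables as given. We consider the hypothesis that $d$ variables fall into at most $K$ unknown groups, which may be of any size and arbitrarily close to one another. Only continuity of the margins is assumed. For fixed $K$ and $d\le n^2$, we show that the smallest root mean square departure detectable from $n$ observations is of order $n^{-1/2}d^{-1/(4K)}$, compared with $n^{-1/2}d^{-1/4}$ when the groups are given. If $J$ of the variables are well separated, $K$ is replaced by $K-J+1$. The rates for unknown groups are all attained by one rank-based lower confidence bound for the number of groups, which is valid in finite samples and computable in polynomial time. No procedure can guarantee a partition that fits with the same accuracy. We also identify the exponent when $K$ grows, and show by a non-Normal construction that the rate formula does not persist in all dimensions.

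*Keywords:* block structure, Kendall's tau, minimax testing, partial exchangeability, structure learning.

## 1 Introduction

A dependence model for a long random vector $\boldsymbol X=(X_1,\dots,X_d)$ is workable only if it has few parameters. A common device is to sort the variables into groups and to let the correlation between two variables depend only on their groups. The matrix $\boldsymbol T$ of pair-wise Kendall's taus has such a block structure for partially exchangeable copulas, which include many nested and factor models.

Perreault, Nešlehová and Duchesne (2023) constructed tests of linear hypotheses about $\boldsymbol T$, including block structure with respect to a given partition, and proposed to use them for structure learning. In that setting, however, the partition is unknown. The hypothesis on which the model stands or falls is

$$
H_0^K:\ \boldsymbol T\text{ has block structure for some partition into at most }K\text{ groups}.
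$$

This is a union of exponentially many linear hypotheses, and the data need not reveal which one holds.

We determine the minimax separation radius for $H_0^K$ over all distributions with continuous margins. Departures are measured by the root mean square distance from $\boldsymbol T$ to the nearest block matrix, which corresponds to the Euclidean statistic of Perreault et al. (2023). For fixed $K$ and $d\le n^2$, the radii are as follows, up to constants.

| Null hypothesis | Radius |
|---|---|
| A given partition into at most $K$ groups | $n^{-1/2}d^{-1/4}$ |
| $H_0^K$ | $n^{-1/2}d^{-1/(4K)}$ |
| $H_0^K$, when $J$ variables are well separated | $n^{-1/2}d^{-1/\{4(K-J+1)\}}$ |

The last two rates are attained by a lower confidence bound for the number of groups that does not require knowledge of $J$. They cannot be improved even in the Normal one-factor model, so allowing an arbitrary copula costs only a constant.

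Earlier work on rank correlation matrices treats fixed hypotheses or fixed dimension. The high-dimensional theory of Perreault et al. (2023) covers their supremum statistic for a given hypothesis. Leung and Drton (2018) test independence. Chakraborty and Das (2026) obtain bootstrap approximations for Euclidean norms and a minimax rate for testing that all taus vanish. The guarantees for the partition learning algorithm of Perreault, Duchesne and Nešlehová (2019) are for fixed $d$. In related models, Bunea et al. (2020) find the separation needed to recover groups of variables exactly, and Vogt and Schmid (2017) control overestimation of the number of clusters when the clusters can be recovered. The hardest cases of $H_0^K$ are those in which they cannot.

The exponent $4K$ is known from order estimation in Normal mixtures (Liu and Zhang, 2024; Gassiat and Naulet, 2026). Our main lower bound adapts the moment matching argument of that literature; see also Wu and Yang (2020). The role of $K-J+1$ parallels the local rates of Heinrich and Kahn (2018). Our statistics are modeled on the Hankel determinants of Lindsay (1989) and Dacunha-Castelle and Gassiat (1997), which are averages of products of squared distances.

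These mixture methods rely on independent errors with a known law. In contrast, the errors in the rows of an empirical Kendall matrix are dependent, and $H_0^K$ does not determine their covariance. Our main technical finding is that this covariance is dominated, in the positive semidefinite order, by an expression in $\boldsymbol T$ itself. The contribution of the large eigenvalues of $\boldsymbol T$ is then bounded by the signal. That of the small eigenvalues is either harmless or large enough to refute $H_0^K$.

Section 2 establishes this domination, and Section 3 defines the procedure. Its size and power are given in Section 4 and its optimality in Section 5. Section 6 discusses limitations. All proofs are in Appendices A–D.

## 2 Preliminary considerations

### 2.1 Notation

Throughout, $d\ge4$ and $\boldsymbol X_1,\dots,\boldsymbol X_n$ are independent copies of $\boldsymbol X$, whose margins are continuous. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\preceq$ for the positive semidefinite order, and $\circ$ for the entry-wise product. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $d$ or the law of $\boldsymbol X$.

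The vector $\boldsymbol S=\operatorname{sign}(\boldsymbol X_1-\boldsymbol X_2)$ lies in $\{-1,1\}^d$ almost surely, and
$$\boldsymbol T=\mathbb E(\boldsymbol S\boldsymbol S^\top).$$
Disjoint pairs of observations give $\lfloor n/2\rfloor$ independent copies of $\boldsymbol S$, which depend only on the ranks.

For a partition $\mathcal G$ of $\{1,\dots,d\}$, let $\mathcal T_{\mathcal G}$ be the set of symmetric matrices whose $(i,j)$ entry, for $i\ne j$, depends only on the groups of $i$ and $j$. Set
$$
\rho^2(\boldsymbol T,\mathcal G)=\min_{\boldsymbol T'\in\mathcal T_{\mathcal G}}\frac1{d^2}\sum_{i\ne j}(T_{ij}-T'_{ij})^2,\qquad
\rho_K(\boldsymbol T)=\min_{|\mathcal G|\le K}\rho(\boldsymbol T,\mathcal G).
$$
The number of groups is $K(\boldsymbol T)=\min\{K:\rho_K(\boldsymbol T)=0\}$, so $H_0^K$ states that $K(\boldsymbol T)\le K$. This is weaker than partial exchangeability of the copula.

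### 2.2 Distances between variables

For variables $i,j$ and a nonempty set $G$ of variables, let
$$
\Delta_{ij}=\Big\{\frac1d\sum_{l\notin\{i,j\}}(T_{il}-T_{jl})^2\Big\}^{1/2},\qquad
\sigma(G)=\frac1{|G|}\sum_{i,j\in G}\Delta_{ij}^2 .
$$
The first quantity is a quadratic analogue of the covariance difference of Bunea et al. (2020). The following lemma, proved in Appendix A, relates it to $\rho$.

**Lemma 2.1.** *For every symmetric matrix $\boldsymbol T$, the following hold.*

*(a) $\Delta$ satisfies the triangle inequality, and $\sigma(G)\le4\sum_{i\in G}\Delta_{il}^2$ for every variable $l$.*

*(b) For every partition $\mathcal G$,*
$$
\frac1{4d}\sum_{G\in\mathcal G}\sigma(G)\le\rho^2(\boldsymbol T,\mathcal G)\le\frac1d\sum_{G\in\mathcal G}\sigma(G).
$$

### 2.3 Estimation of the distances

A *batch* consists of $N$ independent copies of $\boldsymbol S$. For an ordered pair $e=(i,j)$, with $i=j$ allowed, put $S_e=S_i-S_j$, and let $\boldsymbol\Pi_e$ be the projection that sets coordinates $i$ and $j$ to zero. From a batch, compute
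$$
\hat{\boldsymbol y}_e=\frac1{\sqrt N}\sum_{\nu=1}^N\boldsymbol u_e(\boldsymbol S_\nu),\qquad
\boldsymbol u_e(\boldsymbol S)=\frac{S_e\,\boldsymbol\Pi_e\boldsymbol S}{\sqrt d}.
$$
The mean $\boldsymbol y_e$ of $\hat{\boldsymbol y}_e$ has squared norm $D_e=N\Delta_{ij}^2$. From three independent batches, form the arrays
$$
\hat D_e=\langle\hat{\boldsymbol y}_e^{(1)},\hat{\boldsymbol y}_e^{(2)}\rangle,\qquad
W_e=\frac1{1+\|\hat{\boldsymbol y}_e^{(3)}\|^2},\qquad A_e=W_e\hat D_e, \tag{1}
$$
and write $a_e=\mathbb EA_e$. Finally, set
$$
q=\min(\lfloor\sqrt d\rfloor,N),\qquad\delta=1/q,\qquad\lambda=d\delta,
$$
so that
$$
\max(1/N,1/\lambda)\le\delta\le1. \tag{2}
$$
Let $\boldsymbol R$ be obtained from $\boldsymbol T$ by replacing every eigenvalue larger than $\lambda$ by zero. The next result, also proved in Appendix A, takes the place of all distributional assumptions.

**Proposition 2.1.** *The following hold with a universal constant $C$.*

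*(a) $\mathbb P(\|\hat{\boldsymbol y}_e-\boldsymbol y_e\|>2+x)\le\exp(-x^2/8)$ for $x\ge0$.*

*(b) $\min(1,D_e)/6\le a_e\le10\min(1,D_e)$.*

*(c) There are matrices $\boldsymbol Q\succeq(\mathbb E\hat D_e\hat D_{e'})_{e,e'}$ and $\boldsymbol H\succeq(\mathbb EA_eA_{e'})_{e,e'}$ such that, for $e=(i,j)$ and $e'=(i',j')$,*
$$
\begin{aligned}
|Q_{ee'}|&\le C\{(D_e+\delta)(D_{e'}+\delta)+R_{ii'}^2+R_{jj'}^2\},\\
|H_{ee'}|&\le C\{(a_e+\delta)(a_{e'}+\delta)+R_{ii'}^2+R_{jj'}^2\}.
\end{aligned}
$$

## 3 Test statistics

Fix $\alpha\in(0,1/2)$ and the largest number $\bar K$ of groups to be tested. Let $m$ be an integer depending only on $(\bar K,\alpha)$, chosen in Appendix C. Divide the sign vectors into
$$
L=3+3m\binom{\bar K+1}2
$$
batches of size $N=\lfloor n/(2L)\rfloor$. The procedure has three steps, which use disjoint batches. If it stops in one of the first two, it returns $\hat K=\bar K+1$. Both propositions of this section are proved in Appendix B.

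### 3.1 Screening the spectrum

Let $f(x)=x/(1+x)$, applied to positive semidefinite matrices through their eigenvalues. From the first $q$ vectors of one batch, form $\boldsymbol M=d^{-1}\sum_{\nu\le q}\boldsymbol S_\nu\boldsymbol S_\nu^\top$. Form $\boldsymbol M'$ in the same way from another batch, and set
$$
\Phi=\operatorname{tr}\{f(\boldsymbol M)f(\boldsymbol M')\}.
$$
The procedure stops if $\Phi>h$, where $h=3(\bar K+4)/\alpha$.

**Proposition 3.1.** *One has*
$$
\frac{\|\boldsymbol R\|_F^2}{16\lambda^2}\le\mathbb E\Phi\le K(\boldsymbol T)+4,\qquad\operatorname{var}(\Phi)\le4\,\mathbb E\Phi .
$$

### 3.2 Separating distant variables

Let $t=2+\{8\log(3d^2/\alpha)\}^{1/2}$. Using a third batch, join $i$ and $j$ by an edge whenever $\|\hat{\boldsymbol y}_{ij}\|\le t$. The procedure stops if this graph has more than $\bar K$ connected components, or if some component has graph diameter at least $2\bar K$.

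### 3.3 Counting groups within a component

If a set $I$ meets fewer than $k$ groups, then any $k$ of its elements include two at distance zero. Hence
$$
\mu_k(I)=\sum_{\boldsymbol i\in I^k}\ \prod_{1\le r<s\le k}a_{i_ri_s}
$$
vanishes. By convention, $\mu_0(I)=1$ and $\mu_1(I)=|I|$. Define
$$
v_k(I)=\frac{\mu_k(I)}{\lambda^k},\qquad v^*(I)=\max_{0\le k\le\bar K+1}v_k(I),\qquad w(I)=\frac{N\sigma(I)}{\lambda}.
$$
Take an independent copy $(\hat D^{rs},A^{rs})$ of the arrays (1) for each $1\le r<s\le\bar K+1$. Unbiased estimators of $v_k(I)$ and $w(I)$ are
$$
\tilde v_k(I)=\frac1{\lambda^k}\sum_{\boldsymbol i\in I^k}\prod_{r<s}A^{rs}_{i_ri_s},\qquad
\tilde w(I)=\frac1{\lambda|I|}\sum_{i,j\in I}\hat D^{12}_{ij}.
$$

**Proposition 3.2.** *Suppose that $\|\boldsymbol R\|_F^2\le32h\lambda^2$. There is a constant $C_1$, depending only on $\bar K$ and $h$, such that for every nonempty fixed set $I$ and every $k\le\bar K+1$,*
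$$
\mathbb E\,\tilde v_k(I)^2\le C_1v^*(I)^2,\qquad\mathbb E\,\tilde w(I)^2\le C_1\{1+w(I)\}^2 .
$$

Let $\hat v_k(I)$ and $\hat w(I)$ be the averages of $m$ independent replicates of these estimators. Let $\kappa(I)$ be the smallest maximizer of $\hat v_k(I)$ over $0\le k\le\bar K+1$, and put
$$
\hat k(I)=\begin{cases}1&\text{if }\hat w(I)\le1,\\ \max\{2,\kappa(I)\}&\text{otherwise.}\end{cases}
$$
The procedure returns
$$
\hat K=\min\Big\{\bar K+1,\ \sum_I\hat k(I)\Big\},
$$
where the sum is over the components found in Section 3.2. For fixed $(\bar K,\alpha)$, it requires $O(nd^2+d^3+d^{\bar K+1})$ arithmetic operations.

## 4 Size and power

For $b>0$, let $J_b(\boldsymbol T)\ge1$ be the largest size of a set of variables whose mutual distances $\Delta_{ij}$ all exceed $b\sqrt{\log(d)/n}$. The following theorem is proved in Appendix C.

**Theorem 4.1.** *There are constants $b$, $C$ and $n_0$, depending only on $(\bar K,\alpha)$, with the following property. Let $n\ge n_0$ and $4\le d\le n^2$, and let $\boldsymbol X$ have any distribution with continuous margins. With probability at least $1-\alpha$, both statements below hold.*

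*(a) $\hat K\le K(\boldsymbol T)$.*

*(b) If $\hat K\le\bar K$, then $J=J_b(\boldsymbol T)$ is at most $\hat K$, and*
$$
\rho_{\hat K}(\boldsymbol T)\le C\,n^{-1/2}\,d^{-1/\{4(\hat K-J+1)\}} .
$$

By (a), rejecting $H_0^K$ when $\hat K>K$ controls the family-wise error rate over all $K\le\bar K$. By (b), a value $\hat K\le\bar K$ also certifies that some partition into at most $\hat K$ groups fits $\boldsymbol T$ to the stated accuracy. Since $J\ge1$, the bound $Cn^{-1/2}d^{-1/(4\hat K)}$ needs no separation at all.

## 5 Optimality

The results of this section are proved in Appendix D.

### 5.1 The minimax separation radius

Fix $b$ as in Theorem 4.1, and restrict attention to distributions with $J_b(\boldsymbol T)\ge J$. Let $r^*_{K,J}$ be the infimum of all $r$ for which some test rejects with probability at most $\alpha$ whenever $H_0^K$ holds, and with probability at least $1-\alpha$ whenever $\rho_K(\boldsymbol T)\ge r$. Tests may use the full sample, not only the ranks.

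The case $J=1$ imposes no restriction, and we write $r_K^*=r^*_{K,1}$. Define $r^*_{\mathcal G}$ in the same way, without restriction, for the hypothesis $\boldsymbol T\in\mathcal T_{\mathcal G}$ and the distance $\rho(\boldsymbol T,\mathcal G)$.

**Theorem 5.1.** *There is a $d_0$ such that, for $d_0\le d\le n^2$, $1\le J\le K\le\bar K$ and $|\mathcal G|\le\bar K$,*
$$
r^*_{K,J}\asymp n^{-1/2}d^{-1/\{4(K-J+1)\}},\qquad r^*_{\mathcal G}\asymp n^{-1/2}d^{-1/4}.
$$
*Here $d_0$ and the implied constants depend only on $(\bar K,\alpha)$. The lower bounds hold already for Normal one-factor models that are partially exchangeable under the null.*

Thus an unknown partition costs nothing in rate when $J=K$, and each additional unresolved group costs a power of $d$.

For comparison, the entries of the usual empirical Kendall matrix $\hat{\boldsymbol T}$ are unbiased and have variance at most $2/n$. By Markov's inequality and the triangle inequality, rejecting when $\rho_K(\hat{\boldsymbol T})>\{2/(\alpha n)\}^{1/2}$ shows that
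$$
r_K^*\le2\{2/(\alpha n)\}^{1/2}\quad\text{for all }K. \tag{3}
$$
Theorem 5.1 improves this by a power of $d$ for every fixed $K$. No such gain is possible when $K$ diverges, so the exponent is correct uniformly in $K$.

**Corollary 5.1.** *For every $\eta>0$, there is a constant $C=C(\eta,\alpha)$ such that, for $C\le d\le n^2$ and $1\le K\le d/8$,*
$$
C^{-1}d^{-\eta}\le\frac{r^*_K}{n^{-1/2}d^{-1/(4K)}}\le Cd^{\eta}.
$$

### 5.2 Testing a learned partition

Theorem 4.1 certifies that a good partition exists, but does not produce one. This is unavoidable.

**Proposition 5.1.** *For $K\ge2$, there is a constant $c=c(K)>0$ with the following property. For every estimator $\hat{\mathcal G}$ with at most $K$ groups, there is a Normal distribution with $K(\boldsymbol T)\le2$ under which*
$$
\mathbb P\{\rho(\boldsymbol T,\hat{\mathcal G})\ge cn^{-1/2}\}\ge1-2/n-3\exp(-cd).
$$

In particular, suppose that a partition is learned on one sample of size $n$ and then checked on a second by a test attaining the rate $r^*_{\mathcal G}$. For some distribution satisfying $H_0^K$, this procedure rejects with probability at least $1-\alpha-o(1)$ as $d\to\infty$ with $d\le n^2$.

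### 5.3 Very high dimensions

Some restriction on $d$ is needed in Theorem 5.1, for two different reasons.

**Proposition 5.2.** *There is a constant $c=c(\alpha)>0$ such that the following hold.*

*(a) $r_1^*\ge c/n$ for all $n$ and all $d\ge4$.*

*(b) If $d=n^6$ and $n$ is large enough, then $r_3^*\ge cn^{-19/20}$.*

Part (a) is caused by rare observations. It shows that for $K=1$, the range $d\le n^2$ is sharp up to a constant. One might then expect the general rate to be $n^{-1/2}d^{-1/(4K)}+n^{-1}$. Part (b) disproves this, because that expression equals $2/n$ when $K=3$ and $d=n^6$.

## 6 Discussion

The number of groups in a Kendall matrix can be tested at the Normal minimax rate without assumptions on the copula, the group sizes or their separation, even when the groups cannot be identified.

The procedure was designed to establish these rates. It uses many batches, and its constants have not been optimized, so it is not proposed as it stands for small samples. For growing $K$, Corollary 5.1 determines the radius only up to a factor $d^{o(1)}$. The exact radius for $d\gg n^2$ is not determined here.

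## Appendix A. Proofs from Section 2

### A.1 Proof of Lemma 2.1

(a) Let $i,j,k$ be distinct. For $l\notin\{i,j,k\}$, write
$$T_{il}-T_{kl}=(T_{il}-T_{jl})+(T_{jl}-T_{kl}).$$
For $l=j$, write
$$T_{ij}-T_{kj}=(T_{ik}-T_{jk})+(T_{ji}-T_{ki}).$$
The first summands form a vector of norm $\sqrt d\,\Delta_{ij}$, and the second a vector of norm $\sqrt d\,\Delta_{jk}$. This gives the triangle inequality. The bound on $\sigma(G)$ follows from $\Delta_{ij}^2\le2\Delta_{il}^2+2\Delta_{jl}^2$.

(b) The minimizer $\boldsymbol T'$ consists of the block averages of the off-diagonal entries. Put $x_i=\sum_{l\ne i}(T_{il}-T'_{il})^2$. If $i$ and $j$ are in the same group, then $T'_{il}=T'_{jl}$ for $l\notin\{i,j\}$, so $d\Delta_{ij}^2\le2x_i+2x_j$. Summing gives the lower bound.

For the upper bound, consider first a block $G\times G'$ with $G\ne G'$. Its centered sum of squares is at most the sum of its column-centered and row-centered sums of squares, that is,
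$$
\frac1{|G|}\sum_{\substack{i,j\in G\\ i<j}}\sum_{l\in G'}(T_{il}-T_{jl})^2+\frac1{|G'|}\sum_{\substack{i,j\in G'\\ i<j}}\sum_{l\in G}(T_{il}-T_{jl})^2 .
$$
For a diagonal block with $g=|G|\ge3$, consider the quadratic form
$$
\sum_{\substack{i,j\in G\\ i<j}}\ \sum_{l\in G\setminus\{i,j\}}(T_{il}-T_{jl})^2 .
$$
Its matrix is indexed by unordered pairs. Its entries are $0$, $-1$ or $2(g-2)$ according as two pairs share zero, one or two elements. By Proposition 4.1 of Perreault et al. (2023), for $g\ge4$ its eigenvalues are $0$, $g$ and $2g-2$, and its kernel consists of the constants. For $g=3$, the eigenvalues are $0,3,3$.

The centered sum of squares of the block is thus at most $1/g$ times this form. It is zero when $g\le2$. Adding over blocks yields
$$\sum_{i<j}(T_{ij}-T'_{ij})^2\le\frac d2\sum_G\sigma(G).\qquad\square$$

### A.2 Proof of Proposition 2.1

We repeatedly use Schur's product theorem in the following form: if $\boldsymbol P\preceq\boldsymbol P'$ and $\boldsymbol P''\succeq0$, then $\boldsymbol P\circ\boldsymbol P''\preceq\boldsymbol P'\circ\boldsymbol P''$.

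(a) Put $\boldsymbol z_e=\hat{\boldsymbol y}_e-\boldsymbol y_e$. Since $\|\boldsymbol u_e\|\le2$, one has $\mathbb E\|\boldsymbol z_e\|^2\le4$. Changing one sign vector changes $\|\boldsymbol z_e\|$ by at most $4/\sqrt N$. The bounded differences inequality gives the claim.

(b) Jensen's inequality gives $\mathbb EW_e\ge1/(5+D_e)$. Also,
$$1+D_e\le2(1+\|\hat{\boldsymbol y}_e\|^2)(1+\|\boldsymbol z_e\|^2).$$
Together with $\mathbb E\|\boldsymbol z_e\|^2\le4$ and (a), this implies
$$
\mathbb EW_e\le\frac{10}{1+D_e},\qquad\mathbb EW_e^2\le\frac C{(1+D_e)^2}. \tag{A.1}
$$
The claim follows because $a_e=D_e\,\mathbb EW_e$.

(c) Define the positive semidefinite matrices $\Theta_{ee'}=\mathbb E(S_eS_{e'})$ and $\Gamma_{ee'}=\langle\boldsymbol y_e,\boldsymbol y_{e'}\rangle$. For real coefficients $c_e$, the four terms in
$$
\sum_ec_e\hat D_e=\sum_ec_eD_e+\sum_ec_e\langle\boldsymbol y_e,\boldsymbol z_e^{(1)}\rangle+\sum_ec_e\langle\boldsymbol y_e,\boldsymbol z_e^{(2)}\rangle+\sum_ec_e\langle\boldsymbol z_e^{(1)},\boldsymbol z_e^{(2)}\rangle
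$$
are orthogonal in $L^2$.

*The linear terms.* Since $\boldsymbol\Pi_e\boldsymbol y_e=\boldsymbol y_e$ and $\|\boldsymbol S\|^2=d$, each has second moment at most
$$
\mathbb E\Big\langle\sum_ec_eS_e\boldsymbol y_e,\frac{\boldsymbol S}{\sqrt d}\Big\rangle^2\le\mathbb E\Big\|\sum_ec_eS_e\boldsymbol y_e\Big\|^2=\boldsymbol c^\top(\boldsymbol\Theta\circ\boldsymbol\Gamma)\boldsymbol c .
$$

*The bilinear term.* Let $\boldsymbol S'$ be an independent copy of $\boldsymbol S$, and put $\varphi=\sum_ec_e\langle\boldsymbol u_e(\boldsymbol S),\boldsymbol u_e(\boldsymbol S')\rangle$. The bilinear term is $1/N$ times a sum of $N^2$ orthogonal copies of the doubly centered version of $\varphi$. Its second moment is therefore at most $\mathbb E\varphi^2$. Direct calculation gives
$$
\langle\boldsymbol u_e(\boldsymbol S),\boldsymbol u_e(\boldsymbol S')\rangle=\frac{\langle\boldsymbol S,\boldsymbol S'\rangle}dS_eS'_e-\ell_e,\qquad
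\ell_e=\frac2d(1-S_iS_j)(1-S'_iS'_j)\in[0,8/d].
$$
Set $\Xi_{ee'}=\mathbb E(\ell_e\ell_{e'})$. Because $|\langle\boldsymbol S,\boldsymbol S'\rangle|\le d$, we obtain
$$\mathbb E\varphi^2\le2\boldsymbol c^\top(\boldsymbol\Theta\circ\boldsymbol\Theta+\boldsymbol\Xi)\boldsymbol c.$$

*Domination of $\boldsymbol\Theta$.* Let $\boldsymbol\beta_e$ be the difference of the $i$th and $j$th coordinate vectors, so that $\Theta_{ee'}=\boldsymbol\beta_e^\top\boldsymbol T\boldsymbol\beta_{e'}$. Put $\Theta^+_{ee'}=\boldsymbol\beta_e^\top(\boldsymbol T-\boldsymbol R)\boldsymbol\beta_{e'}$. Since $0\preceq\boldsymbol T-\boldsymbol R\preceq\boldsymbol T^2/\lambda$, Eq. (2) gives
$$
\Theta^+_{ee}\le\frac{\|\boldsymbol T\boldsymbol\beta_e\|^2}\lambda\le\frac{dD_e/N+8}\lambda\le D_e+8\delta .
$$
The inequality $\|\boldsymbol x-\boldsymbol x'\|^2\le2\|\boldsymbol x\|^2+2\|\boldsymbol x'\|^2$, applied in the seminorm defined by $\boldsymbol R$, shows that $\boldsymbol\Theta\preceq\tilde{\boldsymbol\Theta}$, where
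$$
\tilde\Theta_{ee'}=\Theta^+_{ee'}+2R_{ii'}+2R_{jj'} .
$$
By Schur's theorem, we may therefore take
$$
\boldsymbol Q=\boldsymbol D\boldsymbol D^\top+2\tilde{\boldsymbol\Theta}\circ\boldsymbol\Gamma+2\tilde{\boldsymbol\Theta}\circ\tilde{\boldsymbol\Theta}+2\boldsymbol\Xi,
$$
where $\boldsymbol D=(D_e)_e$ is viewed as a vector. The entry-wise bound follows from
$$(\Theta^+_{ee'})^2\le\Theta^+_{ee}\Theta^+_{e'e'},\qquad\Gamma_{ee'}^2\le D_eD_{e'},\qquad0\le\Xi_{ee'}\le64\delta^2 .$$

Finally, take $H_{ee'}=\mathbb E(W_eW_{e'})Q_{ee'}$. The required domination follows from the independence of the third batch and Schur's theorem. By (A.1),
$$\mathbb E(W_eW_{e'})\le\frac C{(1+D_e)(1+D_{e'})}.$$
By (b), $(D_e+\delta)/(1+D_e)\le6a_e+\delta$. These two inequalities give the bound on $H_{ee'}$. $\square$

## Appendix B. Proofs from Section 3

### B.1 Proof of Proposition 3.1

Put $\boldsymbol x_\nu=\boldsymbol S_\nu/\sqrt d$ and $\boldsymbol B=\mathbb E\boldsymbol M=\boldsymbol T/\lambda$. The $\boldsymbol x_\nu$ are independent unit vectors, so $\mathbb E\boldsymbol M^2\preceq\boldsymbol B+\boldsymbol B^2$.

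For fixed vectors $\boldsymbol x$ and $\boldsymbol y$, the quadratic form of $f(\boldsymbol M)$ at $\boldsymbol x-(\boldsymbol I+\boldsymbol M)\boldsymbol y$ is nonnegative. Hence
$$
\boldsymbol x^\top f(\boldsymbol M)\boldsymbol x\ge2\boldsymbol y^\top\boldsymbol M\boldsymbol x-\boldsymbol y^\top(\boldsymbol M+\boldsymbol M^2)\boldsymbol y .
$$
Take expectations with $\boldsymbol y=(2\boldsymbol I+\boldsymbol B)^{-1}\boldsymbol x$. Using also the convexity of matrix inversion, we get
$$
\tfrac12f(\boldsymbol B)\preceq\boldsymbol B(2\boldsymbol I+\boldsymbol B)^{-1}\preceq\mathbb Ef(\boldsymbol M)\preceq f(\boldsymbol B).
$$
Now $\mathbb E\Phi=\|\mathbb Ef(\boldsymbol M)\|_F^2$, and the Frobenius norm is monotone on positive semidefinite matrices. Thus
$$
\tfrac14\|f(\boldsymbol B)\|_F^2\le\mathbb E\Phi\le\|f(\boldsymbol B)\|_F^2 .
$$
The stated lower bound follows because $f(x)\ge x/2$ on $[0,1]$.

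For the upper bound, write $\boldsymbol T$ as a block-constant matrix of rank at most $K(\boldsymbol T)$ plus a diagonal matrix with entries in $[0,2]$. At most $K(\boldsymbol T)$ eigenvalues of $\boldsymbol T$ then exceed 2. By (2),
$$\|f(\boldsymbol B)\|_F^2\le K(\boldsymbol T)+4d/\lambda^2\le K(\boldsymbol T)+4.$$

For the variance, the Sherman–Morrison formula gives
$$
\boldsymbol F_\nu:=f(\boldsymbol M)-f(\boldsymbol M-\boldsymbol x_\nu\boldsymbol x_\nu^\top)=\frac{(\boldsymbol I+\boldsymbol M)^{-1}\boldsymbol x_\nu\boldsymbol x_\nu^\top(\boldsymbol I+\boldsymbol M)^{-1}}{1-\boldsymbol x_\nu^\top(\boldsymbol I+\boldsymbol M)^{-1}\boldsymbol x_\nu}.
$$
Since $\boldsymbol M\succeq\boldsymbol x_\nu\boldsymbol x_\nu^\top$, one has $\boldsymbol x_\nu^\top(\boldsymbol I+\boldsymbol M)^{-1}\boldsymbol x_\nu\le1/2$. It follows that
$$\boldsymbol F_\nu\succeq0,\qquad\operatorname{tr}\boldsymbol F_\nu\le1,\qquad\sum_\nu\boldsymbol F_\nu\preceq2\boldsymbol M(\boldsymbol I+\boldsymbol M)^{-2}\preceq2f(\boldsymbol M).$$
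Deleting one vector from $\boldsymbol M$ therefore decreases $\Phi$ by an amount in $[0,1]$, and these amounts sum to at most $2\Phi$. The same holds for $\boldsymbol M'$.

The Efron–Stein inequality bounds $\operatorname{var}(\Phi)$ by the expected sum of the squares of these $2q$ amounts (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). This is at most $4\,\mathbb E\Phi$. $\square$

### B.2 Proof of Proposition 3.2

We omit $I$ from the notation. The first bound is trivial for $k\le1$. For $k\ge2$, independence of the arrays gives
$$
\lambda^{2k}\,\mathbb E\tilde v_k^2=\sum_{\boldsymbol i,\boldsymbol j\in I^k}\prod_{r<s}\mathbb E(A_{i_ri_s}A_{j_rj_s}).
$$
As a matrix indexed by $(\boldsymbol i,\boldsymbol j)$, each factor is positive semidefinite and is dominated by the corresponding matrix built from $\boldsymbol H$. Schur's theorem allows us to replace the factors one at a time. The sum is thus at most
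$$
C\sum_{\boldsymbol i,\boldsymbol j\in I^k}\prod_{r<s}\big\{(a_{i_ri_s}+\delta)(a_{j_rj_s}+\delta)+R_{i_rj_r}^2+R_{i_sj_s}^2\big\}.
$$

Expand the product. For a given term, let $V$ be the set of positions $r$ for which $R_{i_rj_r}^2$ occurs. Every pair $r<s$ with neither position in $V$ contributes the first summand. Keep these factors, and keep one factor $R_{i_rj_r}^2$ for each $r\in V$.

All other factors are bounded by a constant, since $a_e+\delta\le11$ and since $0\preceq\boldsymbol R\preceq\boldsymbol T$ implies $|R_{ij}|\le1$. After summation over $\boldsymbol i$ and $\boldsymbol j$, the term is at most
$$
C\|\boldsymbol R\|_F^{2|V|}\,\bar\mu_{k-|V|}^2,\qquad\text{where }\ \bar\mu_l=\sum_{\boldsymbol i\in I^l}\prod_{r<s}(a_{i_ri_s}+\delta). \tag{B.1}
$$

Next, expand the product in $\bar\mu_l$. In a given term, delete position $r$ whenever some pair $r<s$ contributes $\delta$. If $u$ positions are deleted, there are at least $u$ factors $\delta$, and each pair of remaining positions contributes $a_{i_ri_s}$. Hence
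$$
\bar\mu_l\le C\sum_{u=0}^l(\delta|I|)^u\mu_{l-u}\le C\lambda^lv^* .
$$
Substituting this into (B.1) proves the first bound.

For the second, Proposition 2.1(c) gives
$$
\lambda^2|I|^2\,\mathbb E\tilde w^2\le\sum_{e,e'\in I^2}|Q_{ee'}|\le C\big\{(\lambda|I|w+\delta|I|^2)^2+2|I|^2\|\boldsymbol R\|_F^2\big\}.
$$
The claim follows because $\delta|I|\le\lambda$. $\square$

## Appendix C. Proof of Theorem 4.1

*Choice of constants.* The constant $C_1$ in Proposition 3.2 does not depend on $N$ or $m$. We may therefore set
$$m=\lceil48\bar K(\bar K+1)C_1/\alpha\rceil,\qquad n_0=2L.$$
For $n\ge n_0$ and $d\le n^2$,
$$
N\ge n/(4L),\qquad\delta\le4Ld^{-1/2}. \tag{C.1}
$$
Choose $b$ so that $b\sqrt{\log(d)/n}\ge4\bar Kt/\sqrt N$ for all such $n$ and $d$.

*The good event.* Suppose first that $\mathbb E\Phi\ge2h$. By Proposition 3.1, $K(\boldsymbol T)>\bar K$. Chebyshev's inequality gives
$$\mathbb P(\Phi\le h)\le16/\mathbb E\Phi\le8/h\le\alpha.$$
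When $\Phi>h$, the output is $\bar K+1$ and both assertions hold.

Suppose from now on that $\mathbb E\Phi<2h$. Then $\|\boldsymbol R\|_F^2\le32h\lambda^2$. Each of the following statements fails with probability at most $\alpha/3$.

1. If $K(\boldsymbol T)\le\bar K$, then $\Phi\le h$.
2. In Section 3.2, $\|\hat{\boldsymbol y}_e-\boldsymbol y_e\|\le t$ for all $e$.
3. If the last step is reached, then for every component $I$ and every $k\le\bar K+1$,
$$
|\hat v_k(I)-v_k(I)|\le v^*(I)/4,\qquad|\hat w(I)-w(I)|\le\{1+w(I)\}/4 .
$$

For the first, use Markov's inequality and Proposition 3.1. For the second, use Proposition 2.1(a) and a union bound. For the third, condition on the first three batches. There are at most $\bar K(\bar K+1)$ nontrivial inequalities, and each fails with probability at most $16C_1/m$ by Proposition 3.2. We now assume that all three statements hold.

*Proof of (a).* Fix a partition $\mathcal G^*$ with $K(\boldsymbol T)$ groups such that $\boldsymbol T\in\mathcal T_{\mathcal G^*}$. If the procedure stops in Section 3.1, statement 1 gives $K(\boldsymbol T)\ge\bar K+1$.

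Two members of the same group have $\boldsymbol y_e=0$, so they are adjacent in the graph of Section 3.2. If the procedure stops there, the graph contains $\bar K+1$ mutually nonadjacent vertices. These are found either in distinct components or by taking every second vertex on a shortest path of length $2\bar K$. Again $K(\boldsymbol T)\ge\bar K+1$.

Otherwise, each component $I$ is a union of groups. If $\hat w(I)>1$, statement 3 gives $w(I)>0$, so $I$ contains at least two groups. With $\kappa=\kappa(I)$, statement 3 also gives
$$
v_\kappa(I)\ge v^*(I)/2>0. \tag{C.2}
$$
By Proposition 2.1(b), $I$ contains $\kappa$ variables at positive mutual distances, and hence at least $\kappa$ groups. So $I$ contains at least $\hat k(I)$ groups. Summing over components proves (a).

*Proof of (b).* Let $\hat K\le\bar K$, so that the last step is reached and $\hat K=\sum_I\hat k(I)$. Adjacent vertices satisfy $\sqrt{D_e}\le2t$. By the triangle inequality,
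$$
\sqrt{D_{ij}}\le4\bar Kt\quad\text{whenever }i,j\text{ are in the same component}. \tag{C.3}
$$
By the choice of $b$, there are at least $J$ components. Hence $J\le\hat K$, and $\hat k(I)\le\hat K-J+1$ for every $I$.

We claim that each component $I$, with $k=\hat k(I)$, has a partition $\mathcal G_I$ into at most $k$ sets such that
$$
N\sum_{G\in\mathcal G_I}\sigma(G)\le Cd^{1-1/(2k)}. \tag{C.4}
$$
If $k=1$, then $\hat w(I)\le1$, and statement 3 gives $w(I)\le5/3$. Thus $N\sigma(I)\le2\lambda$, and (C.4) follows from (C.1).

Let $k\ge2$. Since $\kappa\le k\le\bar K$, Eq. (C.2) implies $\mu_{\kappa+1}\le2\lambda\mu_\kappa$ and $\mu_\kappa>0$. Moreover,
$$
\mu_{\kappa+1}=\sum_{\boldsymbol l\in I^\kappa}\Big(\prod_{r<s}a_{l_rl_s}\Big)\sum_{i\in I}\prod_{r=1}^\kappa a_{il_r}.
$$
Hence there are centers $l_1,\dots,l_\kappa\in I$ for which the inner sum is at most $2\lambda$. For $\kappa=0$, this says that $|I|\le2\lambda$.

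Complete the list to $k$ centers in $I$, allowing repetitions, and put $D_i^*=\min_{r\le k}D_{il_r}$. By Proposition 2.1(b),
$$
\sum_{i\in I}\min(1,D_i^*)^k\le6^\kappa\sum_{i\in I}\prod_{r\le\kappa}a_{il_r}\le C\lambda .
$$
By Hölder's inequality, the values $D_i^*\le1$ sum to at most $d^{1-1/k}(C\lambda)^{1/k}$. At most $C\lambda$ values exceed 1, and by (C.3) each is at most $C\log d$. Since $k\ge2$, Eq. (C.1) gives
$$
\sum_{i\in I}D_i^*\le C\{d^{1-1/(2k)}+\sqrt d\log d\}\le Cd^{1-1/(2k)} .
$$
Assign each variable in $I$ to a nearest center. Lemma 2.1(a) then yields (C.4).

The union of the partitions $\mathcal G_I$ has at most $\hat K$ groups. By Lemma 2.1(b),
$$
\rho_{\hat K}^2(\boldsymbol T)\le\frac CN\sum_Id^{-1/\{2\hat k(I)\}}\le\frac Cn\,d^{-1/\{2(\hat K-J+1)\}} .\qquad\square
$$

## Appendix D. Proofs from Section 5

### D.1 Auxiliary lemmas

Put $\beta=(1-2\alpha)/3$. To prove that a radius is at least $r$, it suffices to find two priors with three properties:

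- The first is supported on the null.
- The second gives mass at least $1-\beta$ to alternatives at distance at least $r$.
- The two induced laws of the sample are within $\beta$ in total variation.

Indeed, for a test with both errors at most $\alpha$, the average rejection probabilities under the two priors would differ by at least $1-2\alpha-\beta>\beta$.

**Lemma D.1.** *Let $\boldsymbol T$ be symmetric.*

*(a) If a group of $\mathcal G$ contains disjoint sets $I_1,I_2$ with $\Delta_{ij}\ge\gamma$ on $I_1\times I_2$, then $\rho^2(\boldsymbol T,\mathcal G)\ge\gamma^2|I_1||I_2|/(2d^2)$.*

*(b) Suppose there are $K+1$ disjoint sets, each of size at least $pd$, such that $\Delta_{ij}\ge\gamma$ whenever $i$ and $j$ are in different sets. Then $\rho_K(\boldsymbol T)\ge p\gamma/(2K)$.*

*Proof.* Part (a) follows from Lemma 2.1(b). For (b), take any partition with at most $K$ groups. Each set has at least $pd/K$ elements in some group, and two of the sets must use the same group. Apply (a). $\square$

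The next lemma is the standard moment matching bound; see Wu and Yang (2020).

**Lemma D.2.** *Let $\pi,\pi'$ be centered laws on $[-1,1]$ with equal moments up to order $2k-1$, and let $0\le\zeta\le1$. Let $P,P'$ be the mixtures of $\mathcal N(\zeta u,1)$ over $u\sim\pi$ and $u\sim\pi'$. Their $d$-fold products are within $2\sqrt d\,\zeta^{2k}$ in total variation.*

*Proof.* By Jensen's inequality, the density of $P$ is at least $\exp(-\zeta^2/2)$ times the standard Normal density. The Hermite expansion therefore gives
$$
\chi^2(P'\,\|\,P)\le\exp(\zeta^2/2)\sum_{j\ge2k}\frac{\zeta^{2j}}{j!}\Big\{\int u^j\,\mathrm d(\pi'-\pi)\Big\}^2\le7\zeta^{4k}.
$$
The Kullback–Leibler divergence of the products is at most $7d\zeta^{4k}$. Pinsker's inequality completes the proof. $\square$

### D.2 Proof of Theorem 5.1

*Upper bounds.* Take $d_0\ge n_0^2$. The bound for $r^*_{K,J}$ follows from Theorem 4.1, because $\rho_K\le\rho_{\hat K}$ when $\hat K\le K$.

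For a given $\mathcal G$, reject if $\Phi>h$ or if $\hat w(G)>1$ for some $G\in\mathcal G$. If $\mathbb E\Phi\ge2h$, the null is false and is rejected with probability at least $1-\alpha$. Otherwise, statements 1 and 3 of Appendix C, applied to the groups of $\mathcal G$, hold with probability at least $1-\alpha$. On this event a true null is accepted, because $w(G)=0$ for all $G$. Moreover, acceptance implies $w(G)\le5/3$ for all $G$, so
$$\rho^2(\boldsymbol T,\mathcal G)\le2\bar K\delta/N\le C/(n\sqrt d).$$

*Lower bounds.* Let
$$
X_i=\theta_iF+\varepsilon_i,\qquad\theta_i\in[1/2,\bar K+1], \tag{D.1}
$$
where $F,\varepsilon_1,\dots,\varepsilon_d$ are independent standard Normal variables. Variables with equal loadings are exchangeable. For $i\ne l$,
$$
T_{il}=\frac2\pi\arcsin\frac{\theta_i\theta_l}{\{(1+\theta_i^2)(1+\theta_l^2)\}^{1/2}} .
$$
The derivative in $\theta_i$ is bounded below on this range, so
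$$\Delta_{ij}\ge c|\theta_i-\theta_j|.$$

Let $\pi_k$ be the $k$-point Gauss–Legendre quadrature law. It has $k$ distinct atoms in $[-1,1]$ with positive weights, and it shares the moments of the uniform law up to order $2k-1$. Set
$$k=K-J+1,\qquad\gamma=c_0n^{-1/2}d^{-1/(4k)},\qquad0<c_0\le1/2.$$
Give the loadings $2,\dots,J$ to $J-1$ blocks of $\lfloor d/(2K)\rfloor$ variables each. For the other variables, set $\theta_i=1+\gamma u_i$. The $u_i$ are independent, with law $\pi_k$ under the first prior and $\pi_{k+1}$ under the second.

Under both priors, $J$ variables have mutual distances bounded below by a constant. Since $n\ge\sqrt d$, one has $J_b(\boldsymbol T)\ge J$ when $d_0$ is large. The first prior gives at most $K$ groups. Under the second, with probability tending to one as $d\to\infty$, each of the $K+1$ possible loadings is taken by at least $cd$ variables. Lemma D.1(b) then gives $\rho_K(\boldsymbol T)\ge c\gamma$.

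To compare the laws of the sample, reveal the factor values $\boldsymbol F=(F_1,\dots,F_n)$. Given $\boldsymbol F$, the columns $\boldsymbol X_{\cdot i}$ of the data are independent. A sufficient statistic for $u_i$ is
$$
Y_i=\frac{\langle\boldsymbol X_{\cdot i},\boldsymbol F\rangle}{\|\boldsymbol F\|}-\|\boldsymbol F\|\sim\mathcal N(\zeta u_i,1),\qquad\zeta=\gamma\|\boldsymbol F\|. \tag{D.2}
$$
Since $\mathbb P(\|\boldsymbol F\|^2>2n)\le2/n$, Lemma D.2 bounds the total variation distance by $2/n+4c_0^2$. This is at most $\beta$ when $c_0$ is small and $d_0$ is large.

For $r^*_{\mathcal G}$, use the same priors with $K=J=1$. The first is fully exchangeable. Under the second, with probability tending to one, the largest group of $\mathcal G$ contains at least $d/(4\bar K)$ variables with each of the two loadings. Lemma D.1(a) completes the proof. $\square$

### D.3 Proof of Corollary 5.1

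Fix an integer $k\ge1/(4\eta)$. Theorem 5.1 covers $K<k+5$. For $K\ge k+5$, the upper bound follows from (3). It remains to show that $r_K^*\ge c\gamma$, where $\gamma=c_0n^{-1/2}d^{-1/(4k)}$ and the constants depend only on $(k,\alpha)$.

Take five independent standard Normal factors. For each factor, let $\lfloor d/10\rfloor$ *anchor* variables be equal to it. Divide the other variables as evenly as possible into $K'=\lfloor(K-5)/k\rfloor$ classes. Assign to the classes distinct points of $[0,1]^4\cap\gamma\mathbb Z^4$, which is possible because $\gamma^{-4}\ge n^2\ge d$.

A variable in the class with point $\boldsymbol g$ has loading vector $\boldsymbol\theta_i=(1+\gamma u_i,\boldsymbol g)$ and an independent standard Normal error. The $u_i$ are independent, with law $\pi_k$ under the first prior and the uniform law on $[-1,1]$ under the second. The first prior gives at most $kK'+5\le K$ groups. After the factors are revealed, the total variation bound of Appendix D.2 applies unchanged.

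The taus between variable $i$ and the anchors are the coordinates of
$$(2/\pi)\arcsin\{\boldsymbol\theta_i/(1+\|\boldsymbol\theta_i\|^2)^{1/2}\}.$$
On a bounded set of loadings, this map has a Lipschitz inverse. Hence $\Delta_{ij}\ge c\|\boldsymbol\theta_i-\boldsymbol\theta_j\|$ for non-anchor variables.

Call an ordered pair of distinct non-anchor variables *close* if $\|\boldsymbol\theta_i-\boldsymbol\theta_j\|<c_1\gamma$, where $c_1<1$. Such variables lie in the same class, so under the second prior the expected number of close pairs is at most $c_1d^2/K'$. Since $K\le(2k+5)K'$, we can choose $c_1$ so that, with probability at least $1-\beta$, there are at most $d^2/(64K)$ close pairs.

On this event, take any partition into at most $K$ groups. Let $G'$ be the non-anchor part of a group $G$. When $G'$ is nonempty, Lemma 2.1(a) gives
$$\sigma(G)\ge\min_l\sum_{i\in G'}\Delta_{il}^2\ge\sigma(G')/4.$$
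There are at least $d/2$ non-anchor variables, so the sets $G'$ of size at least $d/(4K)\ge2$ cover at least $d/4$ of them. Summing over these sets gives
$$
\sum_{G'}\sigma(G')\ge c\gamma^2\Big\{\sum_{G'}(|G'|-1)-\frac{4K}d\cdot\frac{d^2}{64K}\Big\}\ge\frac{c\gamma^2d}{16}.
$$
Lemma 2.1(b) yields $\rho_K(\boldsymbol T)\ge c\gamma$. $\square$

### D.4 Proof of Proposition 5.1

Use (D.1) with $\theta_i=1+\gamma u_i$, where $\gamma=1/(2\sqrt n)$ and the $u_i$ are independent symmetric signs. With probability at least $1-2/n$, one has $\zeta\le1$ in (D.2). Given such an $\boldsymbol F$, the events $|Y_i|\le2$ are independent and have probability at least $2/3$. At least $d/2$ of them occur, except with probability $\exp(-cd)$. Some group of $\hat{\mathcal G}$ then contains at least $d/(2K)$ of these indices.

Given $\boldsymbol F$ and the data, the $u_i$ are independent with odds $\exp(2\zeta Y_i)$. On the indices just selected, each sign therefore has conditional probability at least $1/\{1+\exp(4)\}$. By Hoeffding's inequality, both signs occur at least $cd$ times in that group, except with probability $2\exp(-cd)$.

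Lemma D.1(a) gives the claimed probability bound on average over $\boldsymbol u$, and hence for some fixed $\boldsymbol u$. $\square$

### D.5 Proof of Proposition 5.2

We use extremal mixture copulas; see McNeil, Nešlehová and Smith (2022). Let $\boldsymbol\xi$ be any random sign vector, and put $\boldsymbol X=V\boldsymbol\xi$, with $V$ independent and uniform on $[-1,1]$. The margins are uniform. The sign of a difference of two observations is, up to a global sign, the vector $\boldsymbol\xi$ of the observation with larger $|V|$. Hence $\boldsymbol T=\mathbb E(\boldsymbol\xi\boldsymbol\xi^\top)$.

(a) Under the null, let $\boldsymbol\xi$ have independent symmetric coordinates. Under the alternative, replace it with probability $\beta/n$ by a fixed sign vector $\boldsymbol s$ with $\lfloor d/2\rfloor$ positive entries. The laws of the sample are within $\beta$ in total variation. Under the alternative, $T_{ij}=\beta s_is_j/n$ for $i\ne j$. Thus $\Delta_{ij}\ge\beta/n$ when $s_i\ne s_j$, and Lemma D.1(b) gives the claim.

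(b) The construction uses the fact that finite exchangeable laws can be signed mixtures of product laws (Kerns and Székely, 2006).

*A signed quadrature.* Fix a small $c_0\in(0,1)$ and put
$$\epsilon=c_0n^{-9/20},\qquad z=\epsilon^2\sqrt n,\qquad z_\pm=z\pm\mathrm i/\sqrt n,$$
where $\mathrm i^2=-1$. Then $n^{-1/2}\ll\epsilon\ll z\ll1$ and $\epsilon^4z^3=c_0^{10}n^{-3}$. To each of the eight nodes
$$-\epsilon,\quad0,\quad\epsilon,\quad2\epsilon,\quad3\epsilon,\quad z,\quad z_+,\quad z_-$$
attach the weight
$$\omega_x=-\epsilon^4z^3\Big/\prod_{x'\ne x}(x-x').$$
As $n\to\infty$, these weights converge, in the order listed, to
$$
\tfrac1{24},\quad-\tfrac16,\quad\tfrac14,\quad-\tfrac16,\quad\tfrac1{24},\quad-1,\quad\tfrac12,\quad\tfrac12 .
$$
The first six weights are real and the last two are conjugate.

The divided difference of $x^j$ at eight nodes vanishes for $j<7$. For $j\ge7$, it is the sum of all $\binom j7$ monomials of degree $j-7$ in the nodes. Thus, for large $n$,
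$$
\sum_x\omega_x=0,\qquad\Big|\sum_x\omega_xx^j\Big|\le2^jc_0^{10}n^{-3}\quad(j\ge0). \tag{D.3}
$$

*Two laws for a column.* Put $\theta(x)=1/2+x/\sqrt n$. On $\{-1,1\}^l$, define the complex product measure
$$
\mathsf B_x^l(\boldsymbol s)=\prod_{\nu=1}^l\frac{1+\theta(x)s_\nu}2 .
$$
Let $M=\lceil n^2/c_0\rceil$ and $\Lambda=2\exp(16/c_0)$. For large $n$, all real values of $\theta$ at the nodes lie in $[1/4,3/4]$, and
$$
|\mathsf B^M_{z_\pm}|\le(1+16/n^2)^{M/2}\,\mathsf B_z^M\le(\Lambda/2)\,\mathsf B_z^M .
$$
Define
$$\mathsf C^l=\Lambda\mathsf B_z^l+\omega_{z_+}\mathsf B_{z_+}^l+\omega_{z_-}\mathsf B_{z_-}^l.$$
Then $\mathsf C^M$ is real, satisfies $0\le\mathsf C^M\le2\Lambda\mathsf B_z^M$, and has mass at least $\Lambda$. By (D.3), there is a common normalizer $Z\in[1,\Lambda+2]$ for which
$$
\begin{aligned}
P_0^l&=Z^{-1}\{|\omega_0|\mathsf B_0^l+|\omega_{2\epsilon}|\mathsf B_{2\epsilon}^l+(\Lambda+|\omega_z|)\mathsf B_z^l\},\\
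P_1^l&=Z^{-1}\{\omega_{-\epsilon}\mathsf B_{-\epsilon}^l+\omega_\epsilon\mathsf B_\epsilon^l+\omega_{3\epsilon}\mathsf B_{3\epsilon}^l+\mathsf C^l\}
\end{aligned}
$$
are probability measures for all $l\le M$. Each family is consistent under taking marginals.

*The priors.* Under the first prior, draw independent labels $x_i\in\{0,2\epsilon,z\}$ with the weights of $P_0^l$. Let $\boldsymbol\xi$ have independent coordinates with means $\theta(x_i)$. Then $K(\boldsymbol T)\le3$. Averaged over the prior, the $d$ columns of $n$ draws of $\boldsymbol\xi$ are independent with law $P_0^n$.

Under the second prior, draw an $M\times d$ array whose columns are independent with law $P_1^M$. Let $\boldsymbol\xi$ be a uniformly chosen row. The $n$ sampled row indices are distinct with probability at least $1-c_0/2$. Given this event, and averaged over the prior, the columns of the sample are independent with law $P_1^n$.

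Under $\mathsf B_0^n$, the variables $s_\nu/(1+s_\nu/2)$ are independent, with mean zero and variance $4/3$. Furthermore,
$$
\frac{\mathsf B_x^n(\boldsymbol s)}{\mathsf B_0^n(\boldsymbol s)}=\prod_{\nu=1}^n\Big\{1+\frac x{\sqrt n}\,\frac{s_\nu}{1+s_\nu/2}\Big\}.
$$
Since $P_0^n\ge\mathsf B_0^n/(7Z)$ for large $n$, orthogonality and (D.3) give
$$
\chi^2(P_1^n\,\|\,P_0^n)\le7\sum_{j=0}^n\binom nj\Big(\frac4{3n}\Big)^j\Big|\sum_x\omega_xx^j\Big|^2\le7\exp(16/3)\,c_0^{20}n^{-6}.
$$
With $d=n^6$, the two laws of the sample are within $c_0/2+Cc_0^{10}$ in total variation, where $C$ is universal. Choose $c_0$ so that this is at most $\beta$.

*Separation.* Under the second prior, label each column by its mixture component $x_i\in\{-\epsilon,\epsilon,3\epsilon,z\}$, with $z$ standing for $\mathsf C^M$. With probability tending to one, each label occurs at least $cd$ times. The matrix $T^\circ_{ij}=\theta(x_i)\theta(x_j)$ has distances at least $c\epsilon/\sqrt n$ between variables with different labels. By Lemma D.1(b),
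$$\rho_3(\boldsymbol T^\circ)\ge c\epsilon/\sqrt n.$$

Given its label, a column has law at most $2\mathsf B^M_{x_i}$. As $T_{ij}$ is the average of the products of the entries in columns $i$ and $j$, it follows that
$$\mathbb E(T_{ij}-T^\circ_{ij})^2\le4/M\qquad(i\ne j).$$
Markov's inequality and the triangle inequality now give $\rho_3(\boldsymbol T)\ge\rho_3(\boldsymbol T^\circ)-O_P(1/n)$. With probability tending to one, this is at least $cn^{-19/20}$. $\square$
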